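\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\regret}{regret}
\newcommand{\R}{\mathbb{R}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gopt}{\gamma_{\mathrm{opt}}}

\title{Regret-optimal control via the Pythagorean theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of controlling a linear time-varying system so as to minimize dynamic regret per unit of disturbance energy. Goel and Hassibi solved it in state-space form using two Kalman-filter factorizations followed by $H_\infty$ synthesis. We derive the same controller from one completion of squares and the Pythagorean theorem. The controller keeps a forecast of the remaining disturbance and acts as if the forecast were exact. Each revision of the forecast is orthogonal to the error that remains, so the regret telescopes. The argument gives the optimal regret in closed form and works at the optimal level itself. A separate elementary computation recovers the original Riccati formulas and feasibility test, with two misprints corrected.
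\end{abstract}

\section{Introduction}
A controller must choose its actions before it has seen all of the disturbance they are meant to counteract. Classical designs deal with this by averaging over a stochastic model of the disturbance ($H_2$ control) or by guarding against the costliest disturbance ($H_\infty$ control). A third option is to charge the controller only for what its ignorance costs. The \textit{dynamic regret} of a control sequence $u$ on a disturbance $w$ is
$$\regret(w,u)=\cost(w,u)-\min_{u'}\cost(w,u'),$$
and a causal controller is \textit{regret-optimal} if it guarantees $\regret(w,u)\le\gamma^2\|w\|^2$ with the least possible $\gamma$.

The main theorem of Goel and Hassibi \cite{GH20} describes such a controller for every finite-horizon linear time-varying system with quadratic costs. It provides a state-space controller at each achievable level $\gamma$, characterizes the optimal level $\gopt$, and bounds the regret of the optimal controller by $\gopt^2\|w\|^2$. The proof adds the offline optimal cost to $\gamma^2\|w\|^2$ and factors the resulting quadratic form with a forward and a backward Kalman filter. It then builds a system of twice the original dimension and applies the $H_\infty$ synthesis theorem to it.

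In this paper we work with the regret directly. It is a sum of squares, one per round, and each square is the error in a prediction of the future disturbance. We show that a natural forecasting rule makes this sum telescope.

\subsection{Contributions of this paper}
Our contribution is a short, self-contained proof of the theorem of \cite{GH20}. It has three steps. One completion of squares expresses the regret as a prediction error (Lemma \ref{lem:squares}). A disturbance which stays silent until time $t$ gives a lower bound against all causal policies, linear or not (Lemma \ref{lem:lower}). The Pythagorean theorem gives a state-space controller which meets this bound (Theorem \ref{thm:main}). These steps use no Kalman filter, no augmented system and no indefinite Riccati equation, and they quote no $H_\infty$, Nehari or matrix completion theorem. We assume nothing about controllability, observability or invertibility. The controller comes out with $n$ internal states, and $\gopt$ is found without bisection.

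We also show that this is the \textit{same} controller as that of \cite{GH20}, and that their feasibility test holds exactly when $\gamma>\gopt$ (Theorem \ref{thm:riccati}). The comparison takes one identity for each of the three Riccati recursions in their statement. It serves only to translate between the two sets of formulas: existence, optimality and the regret bound do not depend on it.

\subsection{Related work}
Our argument draws on two lines of work, which we summarize in turn.

\vspace{3mm}
\noindent\textbf{Regret-optimal control.}
The reduction to $H_\infty$ control in \cite{GH20} is also the method of the later paper \cite{GH21}. The closest work to ours is that of Sabag, Goel, Lale and Hassibi \cite{SGLH}, who treat time-invariant systems over an infinite horizon. They express the optimal regret and controller through one Riccati equation and two Lyapunov equations. Our formulas are time-varying counterparts of theirs, and our lower bound adapts the proof of their Theorem 3. Their upper bound passes through a spectral factorization, a causal--anticausal decomposition, and a known parametrization of the solutions of the Nehari problem; we replace these steps by a telescoping sum. Finite-horizon controllers can also be computed by semidefinite programs whose size grows with the horizon \cite{DSZ,MFDLF}, but these do not give state-space formulas. The description of the offline controller behind Lemma \ref{lem:squares} is known \cite{FS,GHpower}; see also \cite{FB}, where a stochastic notion of regret is written as a prediction error in the same way.

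\vspace{3mm}
\noindent\textbf{Causal approximation and dynamic games.}
Given Lemma \ref{lem:squares}, the value of $\gopt$ is an instance of Arveson's distance formula \cite{Arv}. That formula can be proved by repeated use of the completion theorem of Parrott \cite{Par} and of Davis, Kahan and Weinberger \cite{DKW}, and our orthogonality condition corresponds to choosing the central completion at each step. State-space theories of time-varying causal approximation appear in \cite{DV,TV}. Acting against a worst-case estimate is the certainty-equivalence idea of Whittle \cite{Whi} and of Ba\c{s}ar and Bernhard \cite{BB}. We claim none of these ideas. What we add is a direct argument which yields the norm bound and the state-space realization together, without relying on any of these results.

\section{Preliminaries}
The setting is that of \cite{GH20}. A state $x_t\in\R^n$ is driven by controls $u_t\in\R^m$ and disturbances $w_t\in\R^p$:
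$$x_{t+1}=A_tx_t+B_{u,t}u_t+B_{w,t}w_t,\qquad x_0=0,\qquad t=0,\ldots,T-1.$$
We stack the signals as $u=(u_0,\ldots,u_{T-1})$ and $w=(w_0,\ldots,w_{T-1})$, write $\|\cdot\|$ for the Euclidean norm, and set
$$\cost(w,u)=\sum_{t=0}^{T-1}\left(x_t^\top Q_tx_t+\|u_t\|^2\right),\qquad Q_t\succeq0.$$
A control cost $u_t^\top R_tu_t$ with $R_t\succ0$ reduces to this one on taking $R_t^{1/2}u_t$ as the control. A policy is \textit{causal} if each $u_t$ is a function, of any kind, of $w_0,\ldots,w_t$.

Let $\W_t\subseteq\R^{pT}$ be the subspace of disturbances which vanish before time $t$, so that $\W_0=\R^{pT}$ and $\W_T=\{0\}$. We write $w_{\ge t}$ for the orthogonal projection of $w$ onto $\W_t$. The matrix $E_t:\R^p\to\R^{pT}$ places a vector in slot $t$, so $E_t^\top w=w_t$.

\subsection{Regret-optimal control}
There are two problems to solve.

\begin{problem}[Regret-optimal control]\label{prob:opt}
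Minimize $\sup_{w\ne0}\regret(w,u)/\|w\|^2$ over causal policies.
\end{problem}

\begin{problem}[Regret-suboptimal control]\label{prob:sub}
For a given $\gamma>0$, decide whether some causal policy satisfies $\regret(w,u)<\gamma^2\|w\|^2$ for every $w\ne0$, and construct one if so.
\end{problem}

\subsection{The optimal noncausal controller}
Starting from $S_T=0$, run the usual LQR recursion
\begin{equation}\label{eq:lqr}
\begin{aligned}
H_t&=I+B_{u,t}^\top S_{t+1}B_{u,t}, &\qquad C_t&=H_t^{-1/2}B_{u,t}^\top,\\
\Phi_t&=(I-C_t^\top C_tS_{t+1})A_t, & S_t&=Q_t+A_t^\top S_{t+1}\Phi_t.
\end{aligned}
\end{equation}
Here $S_t\succeq0$ by induction, since $x^\top S_tx$ is the minimum over $v$ of $x^\top Q_tx+\|v\|^2+\|S_{t+1}^{1/2}(A_tx+B_{u,t}v)\|^2$. Define $L_t$ and the $n\times pT$ matrices $V_t$ by
\begin{equation}\label{eq:V}
L_t=\Phi_t^\top S_{t+1}B_{w,t},\qquad V_T=0,\qquad V_t=\Phi_t^\top V_{t+1}+L_tE_t^\top.
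\end{equation}
The vector $V_tw$ depends only on $w_{\ge t}$; equivalently, the range of $V_t^\top$ lies in $\W_t$. Finally, let
\begin{equation}\label{eq:a}
a_t=H_t^{1/2}u_t+C_tS_{t+1}(A_tx_t+B_{w,t}w_t).
\end{equation}
This measures the departure of $u_t$ from the $H_2$-optimal action, for which $a_t=0$.

\begin{lemma}\label{lem:squares}
For all $u$ and $w$,
$$\regret(w,u)=\sum_{t=0}^{T-1}\|a_t+C_tV_{t+1}w\|^2.$$
\end{lemma}

\begin{proof}
Put $f_t(x)=x^\top S_tx+2x^\top V_tw$ and $y=A_tx_t+B_{w,t}w_t$. Completing the square in $u_t$ gives
$$\|u_t\|^2+f_{t+1}(x_{t+1})=\|a_t+C_tV_{t+1}w\|^2+f_{t+1}(y)-\|C_t(S_{t+1}y+V_{t+1}w)\|^2.$$
Up to a function of $w$ alone, the last two terms equal
$$x_t^\top A_t^\top S_{t+1}\Phi_tx_t+2x_t^\top(L_tw_t+\Phi_t^\top V_{t+1}w)=f_t(x_t)-x_t^\top Q_tx_t.$$
Sum over $t$. Since $f_0(x_0)=f_T(x_T)=0$, the cost is the stated sum of squares plus a function of $w$ alone. Knowing $w$, one can choose $u_0,u_1,\ldots$ in turn so that every square vanishes. That function is therefore $\min_u\cost(w,u)$.
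\end{proof}

\section{The regret-optimal controller}
By Lemma \ref{lem:squares}, the task in round $t$ is to predict $C_tV_{t+1}w$ before any of the disturbances it depends on have been seen. We first ask how much regret this makes unavoidable. Define
\begin{equation}\label{eq:gram}
\begin{aligned}
Z_0&=0, &\qquad Z_{t+1}&=\Phi_tZ_t\Phi_t^\top+C_t^\top C_t,\\
\Pi_T&=0, & \Pi_t&=\Phi_t^\top\Pi_{t+1}\Phi_t+L_tL_t^\top,
\end{aligned}
\end{equation}
and let $M_t=V_t^\top Z_tV_t$. Since $V_{t+1}E_t=0$, equation \eqref{eq:V} gives $\Pi_t=V_tV_t^\top$. Hence $M_t$ and $Z_t\Pi_t$ have the same nonzero eigenvalues, and we define $\gopt\ge0$ by
\begin{equation}\label{eq:gopt}
\gopt^2=\max_{0\le t<T}\lambda_{\max}(Z_t\Pi_t)=\max_{0\le t<T}\lambda_{\max}(M_t).
\end{equation}
If $d\in\W_{t+1}$ then $V_td=\Phi_t^\top V_{t+1}d$, so the recursion for $Z_t$ says that
\begin{equation}\label{eq:step}
d^\top M_{t+1}d=d^\top M_td+\|C_tV_{t+1}d\|^2\qquad\text{for all }d\in\W_{t+1}.
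\end{equation}

Let $t$ attain the maximum in \eqref{eq:gopt}. The range of $M_t$ lies in $\W_t$, so some unit vector $w\in\W_t$ has $w^\top M_tw=\gopt^2$. A causal policy produces the same $a_0,\ldots,a_{t-1}$ on $w$ as on $-w$. By Lemma \ref{lem:squares} and \eqref{eq:step}, its average regret on these two disturbances is at least
$$\sum_{s<t}\left(\|a_s\|^2+\|C_sV_{s+1}w\|^2\right)\ge w^\top M_tw=\gopt^2.$$
This proves the lower bound:

\begin{lemma}\label{lem:lower}
Every causal policy has $\regret(w,u)\ge\gopt^2\|w\|^2$ for some $w\ne0$.
\end{lemma}

The idea for the matching upper bound is as follows. The condition $\gamma\ge\gopt$ says exactly that each $\gamma^2I-M_t$ is positive semidefinite, and so defines a (possibly degenerate) inner product. The controller keeps a vector $\xi_t\in\R^n$ and uses $V_t^\top\xi_t$ as its forecast of $w_{\ge t}$. When $w_t$ arrives, it makes the shortest revision, in this inner product, which brings the forecast into agreement with $w_t$. By the Pythagorean theorem, the revision cannot lengthen the forecast error. By \eqref{eq:step}, passing to the next inner product then lowers the squared length of the error by exactly the regret of the round. The squared length starts at $\gamma^2\|w\|^2$ and ends at zero.

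Here is the resulting theorem; Appendix \ref{app:main} writes out the calculation.

\begin{theorem}\label{thm:main}
Let $\gamma\ge\gopt$. For each $t$, the linear equation
\begin{equation}\label{eq:G}
(\gamma^2I-\Phi_tZ_t\Phi_t^\top\Pi_{t+1})\,G_t=\Phi_tZ_tL_t
\end{equation}
has a solution $G_t$, which is unique if $\gamma>\gopt$. For any choice of solutions, the causal controller
\begin{equation}\label{eq:controller}
\begin{aligned}
\xi_{t+1}&=\Phi_t\xi_t+G_t(w_t-L_t^\top\xi_t),\qquad\xi_0=0,\\
u_t&=-H_t^{-1}B_{u,t}^\top\big(S_{t+1}(A_tx_t+B_{w,t}w_t)+\Pi_{t+1}\xi_{t+1}\big)
\end{aligned}
\end{equation}
satisfies $\regret(w,u)\le\gamma^2\|w\|^2$ for all $w$, with strict inequality if $\gamma>\gopt$ and $w\ne0$.

Consequently, Problem \ref{prob:sub} is solvable if and only if $\gamma>\gopt$, and \eqref{eq:controller} then solves it. At $\gamma=\gopt$ the controller \eqref{eq:controller} solves Problem \ref{prob:opt}, and its regret is at most $\gopt^2\|w\|^2$.
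\end{theorem}

The large matrices $V_t$ and $M_t$ appear only in the analysis. The controller needs just \eqref{eq:lqr}, $L_t$, \eqref{eq:gram} and \eqref{eq:G}, so it is computed in time linear in $T$. The structure pointed out in \cite{GH20} can be read off from \eqref{eq:controller}: \textit{the controller takes the $H_2$-optimal action and corrects it by a linear function of $w_0,\ldots,w_t$.}

\subsection{The controller in Riccati form}
We now state the result in the form given in \cite{GH20}. Fix $\gamma>0$. Forwards from $P_0=0$, define
\begin{gather*}
R_{e,t}=I+Q_t^{1/2}P_tQ_t^{1/2},\qquad \tilde Q_t=Q_t^{1/2}R_{e,t}^{-1}Q_t^{1/2},\\
\tilde A_t=A_t(I-P_t\tilde Q_t),\qquad P_{t+1}=A_tP_t\tilde A_t^\top+B_{u,t}B_{u,t}^\top.
\end{gather*}
(We have substituted for their gain $K_{p,t}=A_tP_tQ_t^{1/2}R_{e,t}^{-1}$.) Backwards from $P^b_{T-1}=0$, there being no terminal cost, define
\begin{gather*}
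R^b_t=\gamma^2I+B_{w,t}^\top P^b_tB_{w,t},\qquad K^b_t=\tilde A_t^\top P^b_tB_{w,t}(R^b_t)^{-1},\\
P^b_{t-1}=\tilde A_t^\top P^b_t\tilde A_t+\tilde Q_t-K^b_tR^b_t(K^b_t)^\top.
\end{gather*}
Both recursions are of LQR type, so $P_t,P^b_t\succeq0$ for the same reason as $S_t$. Set
\begin{gather*}
\hat A_t=\begin{bmatrix}A_t&-B_{w,t}(K^b_t)^\top\\0&\tilde A_t-B_{w,t}(K^b_t)^\top\end{bmatrix},\qquad
\hat Q_t=\begin{bmatrix}Q_t&0\\0&0\end{bmatrix},\\
\hat B_{u,t}=\begin{bmatrix}B_{u,t}\\0\end{bmatrix},\qquad
\hat B_{w,t}=\begin{bmatrix}B_{w,t}\\B_{w,t}\end{bmatrix}(R^b_t)^{-1/2}.
\end{gather*}
Starting from $\delta_0=0$ and $\chi_0=0$, let
\begin{gather*}
\delta_{t+1}=\tilde A_t\delta_t+B_{w,t}w_t,\qquad z_t=(R^b_t)^{1/2}\big((K^b_t)^\top\delta_t+w_t\big),\\
\chi_{t+1}=\hat A_t\chi_t+\hat B_{u,t}u_t+\hat B_{w,t}z_t.
\end{gather*}
Lastly, backwards from $\hat P_T=0$ and for as long as $N_t\succ0$, define
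\begin{gather}
\hat H_t=I+\hat B_{u,t}^\top\hat P_{t+1}\hat B_{u,t},\qquad
\hat S_t=\hat P_{t+1}-\hat P_{t+1}\hat B_{u,t}\hat H_t^{-1}\hat B_{u,t}^\top\hat P_{t+1},\notag\\
N_t=I-\hat B_{w,t}^\top\hat S_t\hat B_{w,t},\qquad
\hat P_t=\hat Q_t+\hat A_t^\top\big(\hat S_t+\hat S_t\hat B_{w,t}N_t^{-1}\hat B_{w,t}^\top\hat S_t\big)\hat A_t.\label{eq:hinf}
\end{gather}

\begin{theorem}[Main theorem of \cite{GH20}, corrected]\label{thm:riccati}
We have $N_t\succ0$ for all $t$ if and only if $\gamma>\gopt$. In that case the controller $u_t=\bar u_t$, where
$$\bar u_t=-\hat H_t^{-1}\hat B_{u,t}^\top\hat P_{t+1}(\hat A_t\chi_t+\hat B_{w,t}z_t),$$
is the same map $w\mapsto u$ as \eqref{eq:controller}, and so solves Problem \ref{prob:sub}. As $\gamma\downarrow\gopt$ it converges to a regret-optimal controller, whose regret is at most $\gopt^2\|w\|^2$.
\end{theorem}

The proof is in Appendix \ref{app:riccati}. The levels which pass the test form an open interval, so the ``smallest'' level in \cite{GH20} must be read as an infimum and the corresponding controller as a limit. We have also corrected two misprints in \eqref{eq:hinf}. The printed statement has $\gamma^2I$ in place of $I$ in $N_t$, and it omits the term containing $N_t^{-1}$. Both corrections are what the proof in \cite{GH20} calls for, since its reduction is to an $H_\infty$ problem at level $1$.

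Both are also necessary. Take $T=3$, $A_t=B_{u,t}=B_{w,t}=1$, $Q_0=Q_1=0$ and $Q_2=1$. Then $\gopt^2=Z_1\Pi_1=\frac23\cdot\frac14=\frac16$. The printed test at $t=1$ reads $\frac12(\gamma^2+\frac13)^{-1}<\gamma^2$, which rejects the achievable level $\gamma^2=\frac15$. With $k=(3\gamma^2+1)^{-1}$, the printed recursion gives $u_0=-(1-k)w_0/3$ and regret $(kw_0+w_1)^2/6$. Its worst-case ratio $(1+k^2)/6$ exceeds $\gopt^2$ for every $\gamma$.

\section{Conclusion}
Dynamic regret in linear-quadratic control is a sum of squared prediction errors. The quadratic forms which bound it from below also supply the inner products in which an optimal controller revises its forecast. This is why the lower bound is attained, and why the controller can be derived without $H_\infty$ synthesis. It would be interesting to know whether an equally direct argument exists when the controller receives only noisy measurements.

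\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{proof}
Write $\langle d,d'\rangle_t=d^\top(\gamma^2I-M_t)d'$ and $q_t(d)=\langle d,d\rangle_t$. By \eqref{eq:gopt}, the form $q_t$ is nonnegative, and it is positive definite if $\gamma>\gopt$. For $d,h\in\W_{t+1}$ and $r\in\R^p$, equation \eqref{eq:V} gives
\begin{equation}\label{eq:normal}
\langle d,E_tr+h\rangle_t=d^\top\Big[\gamma^2h-V_{t+1}^\top\Phi_tZ_t\big(L_tr+\Phi_t^\top V_{t+1}h\big)\Big].
\end{equation}

\medskip
\noindent\textbf{The regret bound.}
Suppose that each $G_t$ solves \eqref{eq:G}, and run \eqref{eq:controller}. Define the forecast error $e_t$ and the revision $\rho_t$ by
$$e_t=w_{\ge t}-V_t^\top\xi_t\in\W_t,\qquad \rho_t=e_t-e_{t+1}.$$
With $r_t=w_t-L_t^\top\xi_t$, equations \eqref{eq:V} and \eqref{eq:controller} give
$$\rho_t=E_tr_t+V_{t+1}^\top(\xi_{t+1}-\Phi_t\xi_t)=E_tr_t+V_{t+1}^\top G_tr_t.$$
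By \eqref{eq:G}, the bracket in \eqref{eq:normal} vanishes when $h=V_{t+1}^\top G_tr$. Thus $\rho_t$ is orthogonal to $\W_{t+1}$ under $\langle\cdot,\cdot\rangle_t$, and in particular to $e_{t+1}$. The Pythagorean theorem and \eqref{eq:step} yield
\begin{equation}\label{eq:pyth}
q_t(e_t)=q_t(\rho_t)+q_t(e_{t+1})=q_t(\rho_t)+q_{t+1}(e_{t+1})+\|C_tV_{t+1}e_{t+1}\|^2.
\end{equation}
By \eqref{eq:a}, the controller plays $a_t=-C_t\Pi_{t+1}\xi_{t+1}$, so $C_tV_{t+1}e_{t+1}=a_t+C_tV_{t+1}w$. The last term of \eqref{eq:pyth} is therefore the $t$-th square in Lemma \ref{lem:squares}. Summing over $t$, with $e_0=w$, $M_0=0$ and $e_T=0$, we obtain
$$\gamma^2\|w\|^2=\regret(w,u)+\sum_{t=0}^{T-1}q_t(\rho_t)\ \ge\ \regret(w,u).$$
Since $\sum_t\rho_t=w$, the inequality is strict if $\gamma>\gopt$ and $w\ne0$.

\medskip
\noindent\textbf{Solvability of \eqref{eq:G}.}
Because $0\preceq\Phi_tZ_t\Phi_t^\top\preceq Z_{t+1}$, the eigenvalues of $\Phi_tZ_t\Phi_t^\top\Pi_{t+1}$ lie in $[0,\gopt^2]$. Hence there is a unique solution if $\gamma>\gopt$.

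Suppose $\gamma=\gopt>0$, and fix $r\in\R^p$. The quadratic $h\mapsto q_t(E_tr+h)$ is bounded below on $\W_{t+1}$, so it attains its minimum there. At a minimizer $h$, the bracket in \eqref{eq:normal} lies in $\W_{t+1}$ and is orthogonal to it, so it vanishes. That is, $h=V_{t+1}^\top g$, where
$$g=\gamma^{-2}\Phi_tZ_t(L_tr+\Phi_t^\top V_{t+1}h).$$
Substituting for $h$ gives $(\gamma^2I-\Phi_tZ_t\Phi_t^\top\Pi_{t+1})g=\Phi_tZ_tL_tr$. Letting $r$ run through the standard basis produces the columns of $G_t$.

If $\gamma=\gopt=0$, then $M_t=0$. Hence $Z_tL_t=Z_tV_tE_t=0$, and $G_t=0$ is a solution.

\medskip
The remaining assertions follow from Lemma \ref{lem:lower}.
\end{proof}

\section{Proof of Theorem \ref{thm:riccati}}\label{app:riccati}

Identity \eqref{eq:z} below is the factorization of \cite{GH20}, which we check directly. Identity \eqref{eq:game} is the standard completion of squares for a quadratic game \cite{BB}.

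\begin{proof}
\textbf{The first two recursions.}
Define $\lambda_T=0$ and
$$\lambda_t=\tilde A_t^\top\lambda_{t+1}+\tilde Q_t\delta_t,\qquad x_t^*=\delta_t-P_t\lambda_t,\qquad u_t^*=-B_{u,t}^\top\lambda_{t+1}.$$
Then $x_0^*=0$. The recursion for $P_t$ and the identity $\tilde Q_t=Q_t(I-P_t\tilde Q_t)$ give
\begin{align*}
A_tx_t^*+B_{u,t}u_t^*+B_{w,t}w_t&=\tilde A_t\delta_t+B_{w,t}w_t-P_{t+1}\lambda_{t+1}=x_{t+1}^*,\\
Q_tx_t^*+A_t^\top\lambda_{t+1}&=\tilde Q_t\delta_t+(I-\tilde Q_tP_t)A_t^\top\lambda_{t+1}=\lambda_t.
\end{align*}
The first line says that $x^*$ is the trajectory of $u^*$. By the second, the gradient of the cost with respect to $u_t$ at $u^*$ is $2(u_t^*+B_{u,t}^\top\lambda_{t+1})=0$. The cost is convex, so $u^*$ minimizes it. Moreover,
\begin{align*}
(x_t^*)^\top Q_tx_t^*+\|u_t^*\|^2&=\lambda_t^\top x_t^*-\lambda_{t+1}^\top x_{t+1}^*+\lambda_{t+1}^\top B_{w,t}w_t,\\
\delta_t^\top\tilde Q_t\delta_t&=\lambda_t^\top\delta_t-\lambda_{t+1}^\top\delta_{t+1}+\lambda_{t+1}^\top B_{w,t}w_t.
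\end{align*}
The right-hand sides have the same sum, so $\min_u\cost(w,u)=\sum_t\delta_t^\top\tilde Q_t\delta_t$. Next, expanding $\|z_t\|^2$ and using the recursion for $P^b_t$ gives
$$\|z_t\|^2=\gamma^2\|w_t\|^2+\delta_t^\top\tilde Q_t\delta_t+\delta_{t+1}^\top P^b_t\delta_{t+1}-\delta_t^\top P^b_{t-1}\delta_t.$$
Summing over $t$, we find that for all $u$ and $w$,
\begin{equation}\label{eq:z}
J:=\regret(w,u)-\gamma^2\|w\|^2=\cost(w,u)-\|z\|^2.
\end{equation}

\medskip
\noindent\textbf{The third recursion.}
Since $w_t=(R^b_t)^{-1/2}z_t-(K^b_t)^\top\delta_t$, induction gives $\chi_t=(x_t,\delta_t)$. The recursion \eqref{eq:hinf} preserves $\hat P_t\succeq0$ for as long as it runs, so $\hat H_t\succ0$. Write $[v]_X=v^\top Xv$ and $\bar z_t=N_t^{-1}\hat B_{w,t}^\top\hat S_t\hat A_t\chi_t$. Completing the square in $u_t$ and then in $z_t$ gives
\begin{equation}\label{eq:game}
[x_t]_{Q_t}+\|u_t\|^2-\|z_t\|^2+[\chi_{t+1}]_{\hat P_{t+1}}-[\chi_t]_{\hat P_t}=[u_t-\bar u_t]_{\hat H_t}-[z_t-\bar z_t]_{N_t}.
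\end{equation}
When $\chi_t=0$ this holds with no assumption on $N_t$, provided we read $\bar z_t$ and $[\chi_t]_{\hat P_t}$ as zero.

\medskip
\noindent\textbf{The tests agree.}
If every $N_t\succ0$, then \eqref{eq:z} and \eqref{eq:game} give
\begin{equation}\label{eq:J}
J=\sum_{t=0}^{T-1}\left([u_t-\bar u_t]_{\hat H_t}-[z_t-\bar z_t]_{N_t}\right).
\end{equation}
Under the causal policy $u_t=\bar u_t$, at the first time with $w_t\ne0$ we have $\chi_t=0$ and $z_t-\bar z_t=z_t\ne0$. So $J<0$ for all $w\ne0$, and $\gamma>\gopt$ by Lemma \ref{lem:lower}.

Conversely, let $\gamma>\gopt$ and suppose that $N_s\succ0$ for all $s>t$. Run \eqref{eq:controller} against the disturbance which vanishes before time $t$, produces a prescribed $z_t\ne0$, and produces $z_s=\bar z_s$ for each $s>t$. The controls before time $t$ vanish, and $\chi_t=0$. Summing \eqref{eq:game} from time $t$ onwards gives $J\ge-[z_t]_{N_t}$, while $J<0$ by Theorem \ref{thm:main}. Hence $N_t\succ0$, and backward induction covers all $t$.

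\medskip
\noindent\textbf{The controllers agree.}
Let $\gamma>\gopt$. Fix $w_0,\ldots,w_t$ and the controls $u_0,\ldots,u_{t-1}$ produced by \eqref{eq:controller}. Regard $J$ as a function of the remaining variables $u_t,w_{t+1},u_{t+1},\ldots,w_{T-1},u_{T-1}$. By Lemma \ref{lem:squares} and \eqref{eq:pyth},
$$J=-\sum_{s\le t}q_s(\rho_s)-q_t(e_{t+1})+\sum_{s\ge t}\|a_s+C_sV_{s+1}w\|^2,$$
and the first sum is constant. Choose $w_{\ge t+1}=V_{t+1}^\top\xi_{t+1}$, so that $e_{t+1}=0$, and then choose $u_t,u_{t+1},\ldots$ so that the squares vanish. This is a stationary point of $J$. It has $a_t=-C_t\Pi_{t+1}\xi_{t+1}$, so its $u_t$ is the action of \eqref{eq:controller}.

On the other hand, the differences $u_s-\bar u_s$ for $s\ge t$ and $z_s-\bar z_s$ for $s>t$ are affine coordinates for the remaining variables, because the change of variables is block triangular with diagonal blocks $I$ and $(R^b_s)^{1/2}$. The other terms of \eqref{eq:J} are constant, so all of these differences vanish at a stationary point. Thus \eqref{eq:controller} satisfies $u_t=\bar u_t$ for every $t$ and $w$.

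\medskip
\noindent\textbf{The limit.}
By \eqref{eq:G}, the matrix of the map $w\mapsto u$ has entries which are rational functions of $\gamma$ on $(\gopt,\infty)$. They stay bounded as $\gamma\downarrow\gopt$, since
$$\|u\|^2\le\cost(w,u)\le\gamma^2\|w\|^2+\cost(w,0).$$
They therefore converge. The limit is causal and has regret at most $\gopt^2\|w\|^2$ by continuity, so it is regret-optimal by Lemma \ref{lem:lower}.
\end{proof}

\end{document}
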